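# On Exchanging Width and Depth in the Tangent Kernel of Equilibrium Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Feng and Kolter that the width and depth limits commute for the neural tangent kernel (NTK) of a ReLU deep equilibrium (DEQ) model. Since a commutator has trace zero, the backward pass can be replaced by a forward one. The width limit then follows from Gram–Schmidt and the law of large numbers, without tensor programs or gradient independence. The proof works for weight variance $\sigma_W^2<1/7$, which includes the whole stated range $\sigma_W^2\le 1/8$.

## 1 Introduction

An equilibrium model computes its features by solving a fixed point equation (Bai et al., 2019). It can be viewed as an infinitely deep network that repeats one layer and receives the input again at every step. Wide networks of fixed depth are described by a deterministic kernel, the NTK (Jacot et al., 2018), and one would like the same description for a wide DEQ.

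The obstacle is the order of the limits. Let $\Theta_n^{(d)}$ be the empirical NTK at width $n$ and depth $d$. Kernel recursions compute $\lim_d\lim_n\Theta_n^{(d)}$, while a wide DEQ corresponds to $\lim_n\lim_d\Theta_n^{(d)}$. Feng and Kolter (2023) call these the *DEQ-of-NTK* and the *NTK-of-DEQ*. Their main result, Theorem 3.5 of that paper, says that the two agree in probability when $\sigma_W^2\le1/8$. We prove this from textbook probability, one classical bound on matrix norms, and two Gaussian integrals.

## 2 Background and Preliminaries

At fixed depth, the difficulty with tied weights is that the same matrix acts as $W$ in the forward pass and as $W^\top$ in the backward pass. Following Alemohammad et al. (2020), Feng and Kolter encode both passes as a tensor program, verify a gradient independence condition, and invoke the master theorem of Yang (2020a) to reduce to untied weights. Mosig García (2026) obtains rates for fixed programs of this kind, under smoothness assumptions that exclude ReLU.

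To exchange the limits, Feng and Kolter combine a one-layer contraction with probabilistic versions of the Moore–Osgood theorem. Two points in that argument need more work. The contraction requires the strict inequality $\sigma_W^2<1/8$. Also, the contribution of each layer depends on $d$ through the discontinuous ReLU derivative, so bounding the sum of the contributions does not yet show that it converges. Ling et al. (2023) and Gao et al. (2023) treat the covariance kernel of a DEQ, where no derivatives or transposes occur.

We keep Feng and Kolter's plan of proving convergence in depth uniformly in width, and we borrow several other ideas. Lemma A.2 is a small case of the forward-pass theory of Yang (2019). We prove it directly by Gaussian conditioning (Bolthausen, 2014; Bayati and Montanari, 2011), in a Gram–Schmidt form also used by Li and Wei (2022). The closest precedent for Lemma A.1 is Yang (2020b, Appendix D), who turns backward inner products into traces and evaluates them by free independence. The two-layer estimate in Lemma B.1 is the averaged-operator bound of Combettes and Pesquet (2020). Counting ReLU sign changes by anti-concentration is familiar from Du et al. (2019).

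**Our contributions.** The main simplification is to remove $W^\top$ before taking any limit. What remains is a forward recursion on four vectors, and one $4\times4$ covariance computation gives every term of the kernel. This replaces the master theorem, the gradient independence check, and the comparison with an untied network. An explicit geometric bound replaces the Moore–Osgood lemmas and settles both points raised above. The same proof covers linear DEQs, which Feng and Kolter treat by a Stieltjes transform and numerical integration.

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $[w]_i$ for a coordinate. For $w,w'\in\mathbb R^n$, put $\langle w,w'\rangle=w^\top w'/n$ and $\|w\|_n^2=\langle w,w\rangle$. We abbreviate $\mathbb E[X\mathbf 1_\Omega]$ to $\mathbb E[X;\Omega]$. Constants $C$ may change between lines, but never depend on the width, the depth, or a layer index.

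Let $\sigma(s)=\sqrt2\max(s,0)$ and $\dot\sigma(s)=\sqrt2\,\mathbf 1_{s>0}$. We quote two published facts.

**Matrix norms** (Bai and Yin, 1986). If $W$ is the $n\times n$ corner of an infinite array of independent $\mathcal N(0,1)$ variables, then for each fixed $k\ge1$,

$$\limsup_{n\to\infty}\|(W/\sqrt n)^k\|\le k+1\quad\text{almost surely.}\tag{1}$$

**Gaussian integrals** (Cho and Saul, 2009). If $(Z,\bar Z)$ is a centered Gaussian pair with common variance $a>0$ and correlation $\rho$, then $\mathbb E[\sigma(Z)\sigma(\bar Z)]=a\kappa(\rho)$ and $\mathbb E[\dot\sigma(Z)\dot\sigma(\bar Z)]=\dot\kappa(\rho)$, where

$$\kappa(\rho)=\frac{\sqrt{1-\rho^2}+(\pi-\arccos\rho)\rho}{\pi},\qquad \dot\kappa(\rho)=\kappa'(\rho)=1-\frac{\arccos\rho}{\pi}.\tag{2}$$

Both functions take values in $[0,1]$. Complete proofs of all our statements are in the appendices.

## 3 The NTK of a Fully-connected DEQ

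Fix unit vectors $x,y\in\mathbb R^m$ and nonnegative parameters $\sigma_W,\sigma_U,\sigma_b,\sigma_v$ with $\sigma_W^2+\sigma_U^2+\sigma_b^2=1$ and $\sigma_W<1$. The weights $W\in\mathbb R^{n\times n}$, $U\in\mathbb R^{n\times m}$ and $b,v\in\mathbb R^n$ have independent $\mathcal N(0,1)$ entries. For almost sure statements, they are initial blocks of fixed infinite arrays. Set

$$A=\sigma_WW/\sqrt n,\qquad u=\sigma_UUx+\sigma_bb,\qquad c=\sigma_U^2x^\top y+\sigma_b^2 .$$

The network of depth $d$ is

$$z_0=0,\qquad g_t=\sigma(z_t),\qquad z_{t+1}=Ag_t+u,\qquad f(x)=\sigma_vv^\top g_d/\sqrt n .$$

By homogeneity of $\sigma$, this is Feng and Kolter's network with every hidden vector multiplied by $\sqrt n$. A bar marks the corresponding quantity for the input $y$. The coordinate pairs of $(u,\bar u)$ are i.i.d. centered Gaussian, with variances $1-\sigma_W^2$ and covariance $c$.

**The empirical NTK.** Let $D_t=\operatorname{diag}\dot\sigma(z_t)$, and for $0\le j<d$ put

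$$J_j=D_dAD_{d-1}\cdots AD_{d-j},\qquad p_j=J_j^\top v .$$

By the chain rule, the gradient of $f(x)$ in the copy of $[W,U,b]$ used at layer $d-j$ is

$$\frac{\sigma_v}{\sqrt n}\;p_j\,\big[\sigma_Wg_{d-j-1}^\top/\sqrt n,\ \ \sigma_Ux^\top,\ \ \sigma_b\big].$$

Including the gradient in $v$ gives

$$\Theta_n^{(d)}=\sigma_v^2\Big[\langle g_d,\bar g_d\rangle+\sum_{j,k}\big(c+\sigma_W^2\langle g_{d-j-1},\bar g_{d-k-1}\rangle\big)\langle p_j,\bar p_k\rangle\Big].\tag{3}$$

Summing over $j=k$ gives the *layerwise* kernel in the statement of Feng and Kolter's theorem. Summing over all pairs gives the *tied* kernel, whose gradients are taken in the shared parameters. All three theorems below hold for both.

### 3.1 Finite Depth

**Theorem 3.1.** *Let $a_t=1-\sigma_W^{2t}$ for $t\ge1$, and define $\rho_t\in[-1,1]$ by $a_1\rho_1=c$ and $a_{t+1}\rho_{t+1}=c+\sigma_W^2a_t\kappa(\rho_t)$. For each fixed $d$, almost surely,*

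$$\lim_{n\to\infty}\Theta_n^{(d)}=\Theta^{(d)}:=\sigma_v^2\Big[a_d\kappa(\rho_d)+\sum_{j=0}^{d-1}a_{d-j}\rho_{d-j}\,\sigma_W^{2j}\prod_{t=d-j}^d\dot\kappa(\rho_t)\Big].\tag{4}$$

*Proof sketch.* The matrices $J_j\bar J_k^\top$ and $\bar J_k^\top J_j$ have the same trace, so $\langle p_j,\bar p_k\rangle$ has the same limit as $\langle J_jv,\bar J_kv\rangle$. The latter is computed by applying $A$ a bounded number of times, and each new orthogonal direction produces a fresh Gaussian vector. See Appendix A.

### 3.2 The Two Limits Agree

We first identify the DEQ-of-NTK.

**Theorem 3.2.** *The equation $\rho=c+\sigma_W^2\kappa(\rho)$ has a unique solution $\rho^*\in[-1,1]$, and*

$$\lim_{d\to\infty}\Theta^{(d)}=\Theta:=\sigma_v^2\Big[\kappa(\rho^*)+\frac{\rho^*\dot\kappa(\rho^*)}{1-\sigma_W^2\dot\kappa(\rho^*)}\Big].\tag{5}$$

**Remark 3.3.** Feng and Kolter print $\sigma_v^2\rho^*$ for the readout term $\sigma_v^2\kappa(\rho^*)$. The latter is the limit of their own output-layer covariance. As a check, take $\sigma_W=\sigma_b=0$ and $x\perp y$. Then $\rho^*=0$, while $\langle g_d,\bar g_d\rangle\to1/\pi=\kappa(0)$. This correction does not affect the statement of their exchange theorem, to which we now turn.

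**Theorem 3.4 (Main theorem).** *Let $\sigma_W^2<1/7$. There are $r\in(0,1)$ and events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ such that $\Theta_n=\lim_{d\to\infty}\Theta_n^{(d)}$ exists almost surely on $\Omega_n$, and*

$$\mathbb E\big[|\Theta_n^{(d)}-\Theta_n|;\Omega_n\big]\le Cr^d\qquad\text{for all }n,d.\tag{6}$$

*However $\Theta_n$ is defined outside $\Omega_n$,*

$$\lim_{n\to\infty}\lim_{d\to\infty}\Theta_n^{(d)}=\lim_{d\to\infty}\lim_{n\to\infty}\Theta_n^{(d)}=\Theta\quad\text{in probability.}$$

*Moreover, $\Theta_n^{(d)}\to\Theta$ in probability as $n,d\to\infty$ at any relative rate.*

*Proof sketch.* Two consecutive layers form a contraction, so $z_t$ converges and $J_j$ decays, both geometrically. The Gaussian injection keeps most equilibrium coordinates away from zero, so $D_t$ also converges geometrically. Substituting in (3) gives (6), and Markov's inequality finishes the proof. See Appendix B.

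**Remark 3.5.** Only $k=1,2$ of (1) are used here. For $\sigma_W^2<1/8$ the familiar case $k=1$ suffices, because $\|A^2\|\le\|A\|^2$.

## 4 Case Study: Linear Activation

The same argument gives Theorem 4.1 of Feng and Kolter, stated there for $\sigma_W^2<1/4$ and $\sigma_b=0$, on a larger range.

**Theorem 4.1.** *Replace $\sigma$ by the identity. For every $\sigma_W^2<1$, the conclusions of Theorem 3.4 hold with*

$$\Theta=\frac{\sigma_v^2c}{1-\sigma_W^2}+\frac{\sigma_v^2c}{(1-\sigma_W^2)^2}.$$

## 5 Conclusion

With an independent Gaussian readout, the limiting NTK sees the backward pass only through traces, and a forward pass computes the same traces. This makes the width limit elementary even for tied weights. A two-layer contraction and the randomness of the injection then carry the limit to the equilibrium. We do not claim that the ReLU threshold $1/7$ is sharp.

## Appendix A. Details of Section 3.1

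Fix $d$ and $0\le j,k<d$. We begin by removing the transposes.

**Lemma A.1.** *Almost surely, $\langle p_j,\bar p_k\rangle-\langle J_jv,\bar J_kv\rangle\to0$.*

*Proof.* The difference is $v^\top Mv/n$, where $M=J_j\bar J_k^\top-\bar J_k^\top J_j$ has trace zero and does not involve $v$. Condition on $W,U,b$ and diagonalize the symmetric part of $M$. Its eigenvalues $\lambda_i$ sum to zero, so

$$v^\top Mv/n=\frac1n\sum_i\lambda_i(\zeta_i^2-1)$$

with independent standard Gaussians $\zeta_i$. On the event $\|A\|\le3$, the $\lambda_i$ are bounded in terms of $d$ alone, and this average has fourth moment $O(n^{-2})$. By (1), that event almost surely holds for all large $n$. Apply Borel–Cantelli. ∎

The vectors $J_jv$ and $\bar J_kv$ can be computed alongside the network. Let

$$F(z,\bar z,s,\bar s)=\big(\sigma(z),\ \sigma(\bar z),\ \dot\sigma(z)s,\ \dot\sigma(\bar z)\bar s\big)$$

act on each row of an $n\times4$ matrix, and define

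$$X_0=0,\qquad X_t=AF(X_{t-1})+Y_t,\qquad Y_t=\big[u,\ \bar u,\ \mathbf 1_{t=d-j}\,v,\ \mathbf 1_{t=d-k}\,v\big].$$

The first two columns of $F(X_t)$ are $g_t,\bar g_t$, and the last two columns of $F(X_d)$ are $J_jv,\bar J_kv$.

Let $\Gamma_t$ be the covariance of a row of $Y_t$. Define Gaussian row vectors $N_t$ and $4\times4$ matrices $G_t$ by

$$N_0=0,\qquad G_t=\mathbb E\big[F(N_t)^\top F(N_t)\big],\qquad N_t\sim\mathcal N(0,\ \sigma_W^2G_{t-1}+\Gamma_t).$$

**Lemma A.2.** *Almost surely, $F(X_t)^\top F(X_t)/n\to G_t$ for $0\le t\le d$.*

*Proof.* Take $n\ge4d$ and write $Y=[Y_1,\dots,Y_d]$. Apply Gram–Schmidt to the columns of $F(X_0),\dots,F(X_{d-1})$ in order. When a column gives no new direction, use the first standard basis vector that does. This produces $Q=[q_1,\dots,q_{4d}]$ with orthonormal columns.

The columns of $F(X_{t-1})$ lie in the span of $q_1,\dots,q_{4t}$. By induction, $X_t$ is determined by $Y,Wq_1,\dots,Wq_{4t}$, and each $q_l$ is determined by $Y,Wq_1,\dots,Wq_{l-1}$. Reveal $Y$, and then the vectors $Wq_l$ one at a time. By rotational invariance, at each step $Wq_l$ is conditionally standard Gaussian, and $W$ remains standard Gaussian on the orthogonal complement of $q_1,\dots,q_l$. Hence $\Xi=WQ$ has independent $\mathcal N(0,1)$ entries and is independent of $Y$. With $R_t=\sigma_WQ^\top F(X_{t-1})/\sqrt n$, we have

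$$X_t=\Xi R_t+Y_t,\qquad R_t^\top R_t=\sigma_W^2F(X_{t-1})^\top F(X_{t-1})/n .$$

The rows of $[\Xi,Y]$ are i.i.d. with a Gaussian law that does not depend on $n$. So their empirical law almost surely converges to that law, weakly and with second moments. (The fourth-moment proof of the strong law applies even though $\Xi$ changes with $n$.) Fix such an outcome and induct on $t$, the case $t=0$ being trivial.

By the induction hypothesis, the $4d\times4$ matrices $R_t$ are bounded in $n$, and every subsequential limit $R$ satisfies $R^\top R=\sigma_W^2G_{t-1}$. Along such a subsequence, the empirical law of the rows of $X_t$ converges, weakly and with second moments, to $\mathcal N(0,R^\top R+\Gamma_t)$. This is the law of $N_t$ whichever $R$ occurs, so the whole sequence converges.

Finally, $F^\top F$ has quadratic growth, and it is continuous wherever the first two coordinates are nonzero. Those coordinates of $N_t$ have positive variance. The continuous mapping theorem and uniform integrability give the claim. ∎

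**Proof of Theorem 3.1.** Write $N_t=(Z_t,\bar Z_t,S_t,\bar S_t)$. We claim that $(S_t,\bar S_t)$ is independent of $(Z_t,\bar Z_t)$. This is trivial at $t=0$. If it holds at $t$, then the mixed entries of $G_t$, such as $\mathbb E[\sigma(Z_t)\dot\sigma(\bar Z_t)\bar S_t]$, vanish. Since $\Gamma_{t+1}$ is also block diagonal, it holds at $t+1$.

In the first block, (2) shows inductively that $Z_t,\bar Z_t$ have variance $a_t$ and correlation $\rho_t$. In the second, independence shows that $\beta_t=[G_t]_{34}$ satisfies

$$\beta_0=0,\qquad\beta_t=\dot\kappa(\rho_t)\big(\sigma_W^2\beta_{t-1}+\mathbf 1_{t=d-j=d-k}\big).$$

Lemmas A.1 and A.2 therefore give, almost surely,

$$\|g_t\|_n^2,\ \|\bar g_t\|_n^2\to a_t,\qquad\langle g_t,\bar g_t\rangle\to a_t\kappa(\rho_t),\qquad\langle p_j,\bar p_k\rangle\to\mathbf 1_{j=k}\,\sigma_W^{2j}\prod_{t=d-j}^d\dot\kappa(\rho_t).$$

The coefficient of $\langle p_j,\bar p_k\rangle$ in (3) stays bounded by Cauchy–Schwarz, and it tends to $a_{d-j}\rho_{d-j}$ when $j=k$. This proves (4) for both kernels. ∎

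## Appendix B. Details of Section 3.2

**Proof of Theorem 3.2.** Since $|c|\le1-\sigma_W^2$ and $0\le\kappa,\dot\kappa\le1$, the map $\rho\mapsto c+\sigma_W^2\kappa(\rho)$ is a $\sigma_W^2$-contraction of $[-1,1]$. Let $\rho^*$ be its fixed point. As $a_t\to1$, we have $|\rho_{t+1}-\rho^*|\le\sigma_W^2|\rho_t-\rho^*|+o(1)$, so $\rho_t\to\rho^*$. The $j$th summand in (4) is at most $\sigma_W^{2j}$ in absolute value and tends to $\rho^*\sigma_W^{2j}\dot\kappa(\rho^*)^{j+1}$. Dominated convergence gives (5). ∎

Now let $\sigma_W^2<1/7$. Choose $r\in(0,1)$ with $r^6>7\sigma_W^2$, and set

$$\Omega_n=\big\{\|A^2\|+\|A\|^2\le r^6,\quad\|u\|_n\le2,\quad\|\bar u\|_n\le2\big\}.$$

By (1), $\limsup_n(\|A^2\|+\|A\|^2)\le(3+4)\sigma_W^2$. With the law of large numbers, this gives $\mathbb P(\Omega_n)\to1$. The event $\Omega_n$ does not involve $v$. All estimates below hold equally for the input $y$.

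Call a diagonal matrix with entries in $[0,\sqrt2]$ a *slope matrix*. Each $D_t$ is one. For any vectors $z,z'$, there is a slope matrix $L$ with $\sigma(z)-\sigma(z')=L(z-z')$.

**Lemma B.1.** *Suppose $\|A^2\|+\|A\|^2\le r^6$. For all slope matrices $L_1,\dots,L_k$,*

$$\|AL_1\cdots AL_k\|\le\sqrt2\,r^{3k}.\tag{7}$$

*For every $u$, the map $z\mapsto A\sigma(z)+u$ has a unique fixed point $z_\infty$, and $\|z_t-z_\infty\|_n\le Cr^{3t}\|u\|_n$ for $t\ge0$.*

*Proof.* Write $L_1=(I+B)/\sqrt2$ with $\|B\|\le1$. Then $\|AL_1AL_2\|\le\|A^2+ABA\|\le r^6$. Also $\|AL_k\|\le\sqrt2r^3$. Grouping the factors in pairs gives (7). In particular the second iterate of the map is a contraction, so the map has a unique fixed point, which attracts every orbit. By (7), $\|z_{t+1}-z_t\|_n\le\sqrt2r^{3t}\|u\|_n$, and we sum over $t$. ∎

Put $g_\infty=\sigma(z_\infty)$ and $D_\infty=\operatorname{diag}\dot\sigma(z_\infty)$. The next lemma handles the jump of $\dot\sigma$.

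**Lemma B.2.** *For $t\ge1$, $\ \mathbb E\big[\|D_t-D_\infty\|_F^2/n;\ \Omega_n\big]\le Cr^{2t}$.*

*Proof.* Fix $A$ as in Lemma B.1, and fix all coordinates of $u$ except the $i$th. If that coordinate changes by $\tau$, the change $\Delta$ of $z_\infty$ satisfies $\Delta=AL\Delta+\tau e_i$, where $L$ is a slope matrix and $e_i$ is the $i$th standard basis vector. With $\Pi=I-e_ie_i^\top$, this gives

$$\Delta=[\Delta]_i\,e_i+\Pi AL\Delta .$$

Since $L\Pi$ is a slope matrix, (7) bounds $\|(\Pi AL)^k\|$ by $\sqrt2r^{3k}$. The Neumann series gives $\|\Delta\|\le C|[\Delta]_i|$, and hence $|\tau|=\|\Delta-AL\Delta\|\le C|[\Delta]_i|$.

So the values of $[u]_i$ for which $|[z_\infty]_i|\le\eta$ form a set of diameter at most $C\eta$. The variable $[u]_i\sim\mathcal N(0,1-\sigma_W^2)$ is independent of everything we fixed. Therefore

$$\mathbb P\big(\{|[z_\infty]_i|\le\eta\}\cap\Omega_n\big)\le C\eta\qquad(\eta>0).\tag{8}$$

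If $D_t$ and $D_\infty$ differ at position $i$, then $|[z_\infty]_i|\le|[z_t-z_\infty]_i|$. Thus

$$\frac{\|D_t-D_\infty\|_F^2}{2n}\le\frac{\#\{i:|[z_\infty]_i|\le\eta\}}{n}+\frac{\|z_t-z_\infty\|_n^2}{\eta^2}.$$

The expectation of the right side on $\Omega_n$ is at most $C(\eta+r^{6t}/\eta^2)$. Take $\eta=r^{2t}$. ∎

**Proof of Theorem 3.4.** Set $J_j=0$ for $j\ge d$ and $g_t=0$ for $t<0$, so that the indices in (3) may run over all nonnegative integers. On $\Omega_n$, put

$$J_j^\infty=D_\infty(AD_\infty)^j,\qquad p_j^\infty=(J_j^\infty)^\top v .$$

Define $\Theta_n$ by (3), with every $g_t$ replaced by $g_\infty$ and every $p_j$ by $p_j^\infty$, and likewise for $y$. By (7), $\|J_j\|,\|J_j^\infty\|\le Cr^{3j}$, so the series converges absolutely. We compare it with (3) term by term.

For $j<d$, telescoping gives

$$J_j-J_j^\infty=\sum_{t=d-j}^d(D_dA\cdots D_{t+1}A)\,(D_t-D_\infty)\,(AD_\infty)^{t-d+j},$$

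where the first factor is $I$ when $t=d$. By (7), the $t$th summand has Frobenius norm at most $Cr^{3j}\|D_t-D_\infty\|_F$.

Write $\|w\|_*^2=\mathbb E[\|w\|_n^2;\Omega_n]$. If a matrix $M$ depends only on $W,U,b$, averaging over $v$ gives $\|M^\top v\|_*^2=\mathbb E[\|M\|_F^2/n;\Omega_n]$. So Lemma B.2 and the triangle inequality yield

$$\|p_j\|_*,\ \|p_j^\infty\|_*\le Cr^{3j},\qquad\|p_j-p_j^\infty\|_*\le Cr^{3j}r^{d-j}.$$

On $\Omega_n$, Lemma B.1 yields

$$\|g_t\|_n,\ \|g_\infty\|_n\le C,\qquad\|g_{d-j-1}-g_\infty\|_n\le Cr^{d-j}.$$

Both difference bounds remain true for $j\ge d$, since then $r^{d-j}\ge1$.

Now replace the four vectors in the $(j,k)$ term of (3) by their equilibrium versions, one at a time. By Cauchy–Schwarz, the expected absolute change on $\Omega_n$ is at most

$$Cr^{3j+3k}\big(r^{d-j}+r^{d-k}\big)\le Cr^{d+2j+2k}.$$

The term $\langle g_d,\bar g_d\rangle$ changes by at most $Cr^d$. Summing over $j,k$ proves (6). As (6) is summable in $d$, we have $\Theta_n^{(d)}\to\Theta_n$ almost surely on $\Omega_n$.

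Finally, fix $\varepsilon>0$. By Theorem 3.2, $|\Theta^{(d)}-\Theta|\le\varepsilon$ for all large $d$. For such $d$, Markov's inequality gives

$$\mathbb P(|\Theta_n-\Theta|>3\varepsilon)\le\mathbb P(\Omega_n^c)+Cr^d/\varepsilon+\mathbb P\big(|\Theta_n^{(d)}-\Theta^{(d)}|>\varepsilon\big).$$

Let $n\to\infty$, using Theorem 3.1, and then let $d\to\infty$. This shows $\Theta_n\to\Theta$ in probability. The other iterated limit equals $\Theta$ by Theorems 3.1 and 3.2. The joint limit follows from $\Theta_n\to\Theta$ and (6). ∎

**Remark B.3.** For the tied kernel, $\Theta_n$ is exactly the kernel computed by implicit differentiation. By (8), almost surely on $\Omega_n$ no coordinate of $z_\infty$ vanishes, and by (7) the matrix $I-AD_\infty$ is invertible. The implicit function theorem applies and gives the backward vector $\big(D_\infty(I-AD_\infty)^{-1}\big)^\top v=\sum_jp_j^\infty$.

**Remark B.4.** The probability of $\Omega_n^c$ is exponentially small in $n$. The quantities $\min(1,\|A^2\|+\|A\|^2)$, $\|u\|_n$ and $\|\bar u\|_n$ are $(4/\sqrt n)$-Lipschitz functions of the Gaussian weights. Their means are at most $7\sigma_W^2+o(1)$, $1$ and $1$, respectively, so Gaussian concentration applies.

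## Appendix C. Details of Section 4

**Proof of Theorem 4.1.** Appendix A and the proof of Theorem 3.2 apply with $F$ the identity, $D_t=I$, $\kappa(\rho)=\rho$ and $\dot\kappa=1$. The map $\rho\mapsto c+\sigma_W^2\rho$ is still a contraction of $[-1,1]$. Its fixed point is $\rho^*=c/(1-\sigma_W^2)$, and (5) becomes the stated value.

Choose $r$ with $\sigma_W<r^3<1$, and then $K$ with $(K+1)\sigma_W^K<r^{3K}$. In the definition of $\Omega_n$, replace the condition on $A$ by $\|A\|\le3$ and $\|A^K\|\le r^{3K}$. By (1), $\mathbb P(\Omega_n)\to1$.

On $\Omega_n$ we have $\|A^k\|\le Cr^{3k}$ for every $k$. Hence $z_t=\sum_{k<t}A^ku$ converges at the rate in Lemma B.1. Lemma B.2 is trivial because $D_t=D_\infty=I$. The proof of Theorem 3.4 now applies unchanged. ∎
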